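# The Optimal Trade-off between Communication and Error in Distributed Sampling of the Product Posterior, on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tzikas et al. (2024) assess their ADMM-based sampler by the Wasserstein distance between the joint law of the agents' iterates and the product of $N$ copies of the posterior. Their bound is a geometrically decaying term plus constants. We determine how small any algorithm can make this distance with a given number of bits per link. For well-conditioned potentials in high dimension, the answer on every connected graph is an explicit cut quantity, up to logarithmic factors in the error and the budget. In particular, on a bounded-degree graph, every method that exchanges one finite-precision vector per link per iteration has worst-case relative error $\widetilde\Omega(K^{-1/2})$ after $K$ iterations, until $K$ is of order $N$. This holds even when the mode is known in advance. A Langevin sampler run by random committees of agents attains the optimal trade-off in bits.

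**Keywords:** Markov chain Monte Carlo, distributed algorithms, sampling, communication complexity, lower bounds

## 1. Introduction

The communication needed to minimize a sum of privately held functions has been studied since Tsitsiklis and Luo (1987). For strongly convex problems, consensus ADMM converges linearly while exchanging one vector per link per iteration (Shi et al., 2014).

Bayesian inference calls for samples rather than minimizers. Tzikas et al. (2024) add noise to consensus ADMM to obtain a sampler, D-ADMMS. Their Theorem 3 bounds $W(\mu_{X^{(k+1)}},\boldsymbol\mu^*)$, where $\boldsymbol\mu^*$ is the product of $N$ copies of the posterior. This criterion asks that every agent hold its own independent sample. By the triangle inequality, the last two terms of their bound sum to at least the error of simply returning the mode. It is natural to ask whether a better algorithm could remove the constant terms and keep the linear rate.

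We show that none can, and we identify what is achievable. Our contributions are the following.

- We prove a lower bound for all protocols on all graphs, allowing shared randomness and unlimited local computation.
- We construct a sampler whose communication matches it up to logarithmic factors.
- We evaluate the trade-off. With about $kd$ bits per link in dimension $d$, the optimal error is about $k^{-1/2}$ on bounded-degree expanders, $\min\{1,\sqrt N/k\}$ on the two-dimensional torus, and constant on the ring, until $k$ is of order $N$.

Section 2 reviews related work, and Section 3 states the problem. Section 4 describes the sampler. Section 5 gives the results, and Section 6 applies them to specific topologies. Section 7 concludes. The proofs are in the appendices.

## 2. Related Work

**Distributed MCMC.** Decentralized Langevin methods are analyzed by Parayil et al. (2020) and Gürbüzbalaban et al. (2021). Liang et al. (2026) reduce the number of rounds in federated sampling. *These guarantees concern the law of one iterate or of an average.* Burger et al. (2024) show that a primal-dual Langevin diffusion has the wrong stationary law. *That obstruction concerns a particular dynamics.*

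**Communication Lower Bounds.** Alistarh and Korhonen (2021) extend the bit lower bound of Tsitsiklis and Luo to $N$ machines, and observe that subsampling machines helps at low accuracy. Cuts govern the cost of network computation in Chattopadhyay et al. (2014) and of bandwidth-limited optimization in Tyurin (2026). *Optimization bounds do not apply to our hard instances, whose minimizer is known.*

**Complexity of Sampling.** Query lower bounds are proved by Chatterji et al. (2022) and Chewi et al. (2023). Liu (2026) studies finite-bit sampling of a Gaussian through channel synthesis. *These works treat one sample and an oracle.* Chen et al. (2026) reach high accuracy with stochastic gradients. Their query count grows with the gradient variance, which is of order $d$ here, so it does not conflict with our bounds.

**Borrowed Tools.** Our hard instance uses spherical $p$-spin Hamiltonians (Crisanti and Sommers, 1992), with the Gaussian integration by parts customary for them. We also use the rectangle property of protocols (Kushilevitz and Nisan, 1997). The sampler uses the routing theorem of Räcke (2002) and channel simulation by rejection sampling (Harsha et al., 2010). Simulating the noisy steps of a diffusion in order to compress it appears in Theis et al. (2022), and Hegazy et al. (2024) use compression error as Langevin noise. What is new here is the lower bound, the committee design, and the resulting characterization.

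## 3. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge2$ agents. Agent $i$ holds $f_i=\phi_i/N$, with $\phi_i:\mathbb R^d\to\mathbb R$. Set
$$F=\frac1N\sum_i\phi_i,\qquad \mu^*\propto e^{-F},\qquad \boldsymbol\mu^*=(\mu^*)^{\otimes N}.$$

In a *protocol*, the agents share unlimited random coins $\omega$ and exchange bit strings along links for finitely many rounds. Message lengths may depend on $\omega$ but not on the functions. An agent's messages and its output $x_i\in\mathbb R^d$ are arbitrary measurable functions of $\omega$, its own function, and the messages it has received.

The *load* is the largest number of bits that any link carries in any execution. The *error* on an instance is
$$W\big(\mathrm{law}(x_1,\dots,x_N),\boldsymbol\mu^*\big)/\sqrt{Nd},$$
where $W$ is the 2-Wasserstein distance.

Let $\partial S$ be the set of links leaving $S$. For $k>0$, call a set $S$ with $|S|\le N/2$ *thin* if $k|\partial S|\le N$, and *starved* if $k|\partial S|\le|S|$. If each link carries $k$ vectors, a thin set has too little capacity to inspect everyone's samples. A starved set has too little to import its own. The *cut profile* $\Gamma(k)\in[0,1]$ is defined by
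$$\Gamma(k)^2=\max_{\substack{S_1,\dots,S_m\\ \text{disjoint, thin}}}\ \sum_{a=1}^m\Big(\frac{|S_a|}{N}\Big)^2\;+\;\max_{S\text{ starved}}\frac{|S|}{N}.\tag{1}$$
Empty sets are allowed. Starved sets are thin, so either $\Gamma(k)=0$ or $\Gamma(k)\ge1/N$.

## 4. Description of the Proposed Method

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. They are absolute in the lower bounds. In the upper bounds they may depend on the condition number $\kappa$ of Section 5.1.

### 4.1 Background on Routing and Channel Simulation

**Routing theorem** (Räcke, 2002). *There is a laminar family of subsets of $\mathcal V$ of size at most $N/2$, called clusters, with the following property. Suppose demands between pairs of agents are such that each cluster $S$ separates total demand at most $|\partial S|$. Then the demands can be routed fractionally with flow at most $C\log^3N$ on every link.*

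Laminar means that any two clusters are nested or disjoint. This form follows by rooting Räcke's decomposition tree at a centroid. We order the agents so that each cluster is an interval.

**Lemma 1.** *Let $M\ge0$ and $0<\gamma\le1/2$. An agent holding $v\in\mathbb R^d$ with $|v|^2\le M$ can send a message of $C(M+\log(1/\gamma))$ bits that, together with fresh shared coins, determines a vector whose law is within $2\gamma$ of $\mathcal N(v,I)$ in total variation.*

This is standard. A proof is in Appendix A.

### 4.2 The Proposed Method: Committee Langevin Sampling

Each agent's sample is generated by a random committee. Agents behind narrow cuts join fewer committees and receive larger weights in them.

**Algorithm 1.** The parameters are $k\ge1/N$ and $0<\delta\le1/2$. Write $\Gamma=\Gamma(k)$, $h=c\delta^2$ and $T=\lceil Ch^{-1}\log(1/\delta)\rceil$.

1. **Quotas.** Let $n_j$ be the minimum of $\lfloor k|\partial S|/|S|\rfloor$ over thin clusters $S\ni j$. If there is no such cluster, let $n_j=N$.
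2. **Committees.** There is one committee per agent. Each $j$ with $n_j\ge1/\Gamma$ (every $j$, if $\Gamma=0$) joins a uniformly random set of $n_j$ committees. These choices are independent and use the shared coins.
3. **Weights.** Let $t_{ij}=1/n_j$ if $j$ belongs to committee $i$, and $0$ otherwise. Let $w_{ij}=t_{ij}/\sum_l t_{il}$. If committee $i$ is empty, put weight $1$ on $i$.
4. **Sampling.** For each $i$ with $n_i\ge1$, start at $x^{(0)}=0$. At each of $T$ steps, every $j$ with $w_{ij}>0$ uses Lemma 1 to announce
$$\xi_j\sim\mathcal N\Big(-\sqrt{hw_{ij}/2}\,\nabla\phi_j(x^{(t)}),\,I\Big)$$
to the committee and to $i$. All of them set $x^{(t+1)}=x^{(t)}+\sum_j\sqrt{2hw_{ij}}\,\xi_j$.
5. **Output.** Agent $i$ outputs $x^{(T)}$. It outputs $0$ instead if $n_i=0$, or if an iterate has norm above $C\sqrt d$, in which case the chain is stopped.

## 5. Theoretical Analysis

### 5.1 Assumptions and Definitions

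Fix $\kappa\ge2$.

**Assumption 1.** Each $\phi_i$ is $C^2$, with $I\preceq\nabla^2\phi_i\preceq\kappa I$.

**Assumption 2.** Each $\phi_i$ satisfies $|\nabla\phi_i(0)|\le\sqrt d$.

Assumption 2 separates sampling from optimization. It holds after moving the origin to an approximate mode and subtracting approximate dual variables, which sum to zero. Under these assumptions, returning the mode has error of constant order.

The error of a protocol is its worst error over these instances. Let $\mathrm{err}(L)$ be the infimum of the errors of protocols with load at most $L$.

### 5.2 Guarantees for the Proposed Method

Let $\mu_i\propto\exp(-\sum_jw_{ij}\phi_j)$ be the target of committee $i$.

**Lemma 2.** *Let $d\ge C(N/\delta)^4$ and condition on the committees. For each $i$ with $n_i\ge1$, the announcements of committee $i$ total at most $B=\lceil Cd\log(1/\delta)\rceil$ bits, and $W(\mathrm{law}(x_i),\mu_i)\le\delta$.*

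**Lemma 3.** *In the setting of Lemma 2:*

1. *all announcements can be delivered with load at most $CkB\log^3N$;*
2. *at most $4\Gamma^2N$ agents have $n_i=0$;*
3. *$\mathbb E\,W^2(\mu_i,\mu^*)\le Cd\,\Gamma^2\log N$ for every $i$.*

The proofs are in Appendices A and B.

### 5.3 Two Cut Inequalities for Arbitrary Protocols

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ such that the following hold for $d\ge CN^4$.*

*(a) Let $1\le|S|\le N/2$. A protocol with error at most $c_0\sqrt{|S|/N}$ sends more than $c_0|S|d$ bits across $\partial S$ in some execution.*

*(b) Let $S_1,\dots,S_m$ be disjoint nonempty sets of total size at most $N/2$. Put $s_a=|S_a|/N$ and $s=\min_as_a$. A protocol with error at most*
$$c_0\Big(\sum_as_a^2\Big)^{1/2}\Big/\log^5(1/s)$$
*sends more than $c_0Nd$ bits across some $\partial S_a$ in some execution.*

*Both statements hold even if the protocol is only required to work when $\kappa=2$ and every $\phi_i$ is minimized at $0$.*

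The proof is in Appendix C. Part (b) is the main step. The agents outside the sets hold a random quadratic, which makes their samples impossible to describe briefly. Each $S_a$ holds a random high-degree polynomial, whose values at separated points are almost independent. To influence a sample correctly, $S_a$ must know roughly where that sample lies. This costs order $d$ bits per sample, however small $S_a$ is.

### 5.4 Our Main Result

**Theorem 5.** *Let $\mathcal G$ be any connected graph and let $k\ge1/N$. If $d\ge CN^4$, then*
$$\mathrm{err}(c_0kd)\ \ge\ \frac{c\,\Gamma(k)}{\log^5N}.$$
*If $0<\delta\le1/2$ and $d\ge C(N/\delta)^4$, then*
$$\mathrm{err}\big(Ckd\log^3N\,\log(1/\delta)\big)\ \le\ C\,\Gamma(k)\sqrt{\log N}+\delta.$$

**Corollary 6.** *Let $d\ge CN^4$ and let $\mathcal G$ have maximum degree $\Delta$. Suppose an algorithm sends $d$ numbers of $b$ bits in each direction of each link per iteration. After $K\ge1$ iterations with $Kb\Delta\le cN$, its error is at least*
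$$\frac{c}{\sqrt{Kb\Delta}\,\log^5(2Kb\Delta)}.$$
*On a ring, its error is at least $c$ throughout this range.*

The proofs are in Appendix D.

Corollary 6 covers finite-precision D-ADMMS with any noise, any penalty schedule and any local post-processing. The hypothesis of Theorem 3 of Tzikas et al. does not exclude our instances. Rescaling $x$ makes their strong convexity constant $m_f$ arbitrarily large, and it preserves condition numbers and relative error. Hence, on bounded-degree graphs, no such algorithm has a relative error bound $Ca^K$ with $C$ and $a<1$ independent of $N$. This includes expanders, where both of their condition numbers are bounded.

## 6. Results for Specific Topologies

By (1), $\Gamma(k)=0$ exactly when $k$ exceeds $N$ divided by the edge connectivity. Below this threshold, the profile depends on cuts at every scale.

**Well-conditioned graphs.** Tzikas et al. use the condition number $\tau_G$, whose square is the largest eigenvalue of the signless Laplacian divided by the algebraic connectivity $\lambda_2$. For $2\le k\Delta\le N$,
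$$\frac1{4k\Delta}\le\Gamma(k)^2\le\frac{2\tau_G^2}{k\Delta}.$$
For the lower bound, pack $\mathcal V$ with sets of size $\lfloor N/(k\Delta)\rfloor$, all of which are thin. For the upper bound, use $|\partial S|\ge\lambda_2|S|/2\ge\Delta|S|/(2\tau_G^2)$. Thin sets then have $|S|/N\le2\tau_G^2/(k\Delta)$, and nonempty starved sets exist only if this bound is at least $1$. Thus $\Gamma(k)\asymp(k\Delta)^{-1/2}$ when $\tau_G$ is bounded.

**Two-dimensional torus.** Sets of size at most $N/2$ satisfy $|\partial S|\ge c\sqrt{|S|}$, and squares attain this order. Packing with squares gives $\Gamma(k)\asymp\min\{1,\sqrt N/k\}$ for $k\le N/4$.

**Ring.** An arc of $\lfloor N/2\rfloor$ agents gives $\Gamma(k)\ge1/3$ for $k\le N/2$. Beyond that point $\Gamma(k)=0$.

**Complete graph.** Here $\Gamma(k)=0$ for $k>2$, so $\widetilde O(d)$ bits per link suffice.

## 7. Conclusions and Future Work

The cut profile determines, up to logarithms, how closely a network can approach the product posterior with a given communication budget. On bounded-degree graphs, the linear rate of ADMM does not extend to this task.

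The results require the dimension to be polynomially large, and we have not optimized that requirement. The upper bound counts bits only. Algorithm 1 uses many short rounds and expensive local computation, so it does not establish a matching iteration count. Open questions include i) the joint trade-off with latency, ii) the low-dimensional regime, and iii) quadratic potentials, to which Lemma 4(a) applies but the proof of Lemma 4(b) does not.

## Appendix A. Proofs of Lemmas 1 and 2

We use two standard facts (Bakry et al., 2014). First, if $V$ is 1-strongly convex, the Talagrand and log-Sobolev inequalities give, for $\nu\propto e^{-V}$ and $\nu'\propto e^{-V'}$,
$$W^2(\nu,\nu')\le\mathbb E_{\nu'}|\nabla V-\nabla V'|^2.\tag{2}$$
Second, the Gibbs law of any convex combination of the $\phi_j$ has $\mathbb E|X|^2\le4d$ and $\mathbb E|X|^4\le Cd^2$.

**Proof of Lemma 1.** Let $\varrho(z)=e^{\langle v,z\rangle-|v|^2/2}$ and $\Lambda=e^M/\gamma$. The sender examines shared standard Gaussian vectors $Z_1,Z_2,\dots$ and accepts $Z_l$ with probability $\min\{1,\varrho(Z_l)/\Lambda\}$. We have
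$$\mathbb E\min\{\varrho,\Lambda\}\ge1-\mathbb E\varrho^2/\Lambda\ge1-\gamma.$$
So the first accepted vector has law within $\gamma$ of $\mathcal N(v,I)$. Except with probability $\gamma$, it occurs among the first $\lceil2\Lambda\log(1/\gamma)\rceil$ trials. The sender transmits its index, or the index $1$ if none of these trials is accepted. ∎

**Proof of Lemma 2.** Consider first the ideal chain, with exact Gaussian announcements and no stopping. It is the unadjusted Langevin algorithm for $\mu_i$. By Dalalyan and Karagulyan (2019, Theorem 1), for $h\le2/(1+\kappa)$,
$$W(\mathrm{law}(x^{(t)}),\mu_i)\le2(1-h)^t\sqrt d+1.65\,\kappa\sqrt{hd}.$$
At $t=T$ this is at most $\delta\sqrt d/2$. The tolerance $\delta$ in the lemma is measured, like the error, in units of $\sqrt d$; that is, the claim is $W(\mathrm{law}(x_i),\mu_i)\le\delta\sqrt d$.

The same bound gives $\mathbb E|x^{(t)}|\le C\sqrt d$. Each gradient step contracts by $1-h$, so $x^{(t)}$ is a $\sqrt2$-Lipschitz function of the standard Gaussian noise. For a suitable threshold in step 5, the ideal chain therefore crosses it with probability at most $(T+1)e^{-d}$.

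Before stopping, $|\nabla\phi_j(x^{(t)})|^2\le Cd$. Apply Lemma 1 with $M=Chw_{ij}d$ and $\gamma=c\delta^4/(NT)$. The weights sum to one, so the total length is at most
$$CT\big(hd+N\log(1/\gamma)\big)\le Cd\log(1/\delta).$$
The actual and ideal outputs can be coupled to agree except with probability $q\le2NT\gamma+(T+1)e^{-d}\le c'\delta^4$, where $c'$ is as small as we wish. The actual output has norm at most $C\sqrt d$. By Cauchy–Schwarz, disagreement adds at most $Cd\sqrt q\le\delta^2d/2$ to the squared distance from a sample of $\mu_i$. Hence $W(\mathrm{law}(x_i),\mu_i)\le\delta\sqrt d$. ∎

## Appendix B. Proof of Lemma 3

### Step 1: Routing

For each $i$ with $n_i\ge1$, list $i$ and its committee in the fixed order. Relay every announcement along this list. This creates demand at most $B$ between consecutive entries. Clusters are intervals, so a cluster separates at most two consecutive pairs of each list.

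A thin cluster $S$ meets at most $\sum_{j\in S}(n_j+1_{n_j\ge1})\le2k|\partial S|$ lists. Any other cluster meets at most $N<k|\partial S|$ lists. Thus every cluster separates demand at most $4kB|\partial S|$. The routing theorem gives a fractional routing of load $CkB\log^3N$.

For each pair of agents, round its flow on each link up to an integer. By integrality of maximum flow, these capacities carry that pair's bits on whole paths. This adds at most $N^2\le kB$ bits per link.

### Step 2: Agents with zero quota

These agents lie in starved clusters. The maximal starved clusters are disjoint, and any union of them of size at most $N/2$ is starved. If their whole union has size at most $N/2$, it has at most $\Gamma^2N$ agents. Otherwise some subfamily has total size in $[N/4,N/2]$, so $\Gamma^2\ge1/4$. Part 2 follows in both cases.

### Step 3: Agents with small quota

If $\Gamma=0$, then $\mu_i=\mu^*$ and we are done. Otherwise we claim that, for every $r\ge1/\Gamma$,
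$$\#\{j:n_j<\min(r,N)\}\le5r\Gamma^2N.\tag{3}$$
Since $r\ge1$, each such $j$ lies in a thin cluster with $k|\partial S|\le2r|S|$. Take the maximal clusters of this kind. While two of the sets have size at most $N/(4r)$, merge them.

The inequality $k|\partial S|\le2r|S|$ is preserved by disjoint unions. A merged set has size at most $N/(2r)$, so it is thin. At the end, all sets but at most one have size above $N/(4r)$. Their total size is at most $(4r/N)\sum|S|^2\le4r\Gamma^2N$. The remaining set has size at most $\Gamma N\le r\Gamma^2N$. This proves (3).

### Step 4: Bias and variance

Fix $i$ and vectors $g_j$ of norm at most $1$. The $t_{ij}$ are independent over $j$, and have mean $1/N$ when $n_j\ge1/\Gamma$. Hence
$$\mathbb E\Big|\sum_j(t_{ij}-\tfrac1N)g_j\Big|^2\le\Big(\frac{\#\{j:n_j<1/\Gamma\}}N\Big)^2+\sum_{j:\,1/\Gamma\le n_j<N}\frac1{Nn_j}\le C\Gamma^2\log N.$$
Indeed, by (3) the first term is at most $25\Gamma^2$, and each dyadic range of $n_j$ contributes at most $10\Gamma^2$ to the second.

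Taking all $g_j$ equal gives the same bound for $\mathbb E(1-\sum_jt_{ij})^2$. Since $\sum_j|w_{ij}-t_{ij}|=|1-\sum_jt_{ij}|$, the displayed bound also holds for $w_{ij}$, with $4C$ in place of $C$. Apply it to $g_j=\nabla\phi_j(x)/(\kappa|x|+\sqrt d)$, multiply by $(\kappa|x|+\sqrt d)^2$, and integrate against $\mu^*$. Part 3 follows from (2). ∎

## Appendix C. Proof of Lemma 4

We treat both parts together. For (b), let $R$ be the complement of $\bigcup_aS_a$. For (a), let $R=\mathcal V\setminus S$, $m=0$ and $s=1/2$. In both cases $|R|\ge N/2$.

### Step 1: A random instance

Let $J_0$ be diagonal, with $\lfloor d/2\rfloor$ entries $+1$, equally many entries $-1$, and one zero if $d$ is odd. Let $J=OJ_0O^T$, with $O$ Haar distributed on $SO(d)$.

Set $r=1/100$, and let $\eta>0$ be a small absolute constant, fixed in Step 2. Choose an even $p\ge4$ with $p\le C\log(1/s)$ such that, for $\beta=\eta/p^3$,
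$$(1-r^2/2)^{p-2}\le(\beta s)^2.\tag{4}$$
Since $s\ge1/N$ and $d\ge CN^4$, we also have $1/d\le(\beta s)^2$. Put $\lambda_a=\beta s_a$.

Let $\theta_1,\dots,\theta_m$ be independent standard Gaussian tensors in $(\mathbb R^d)^{\otimes p}$, independent of $J$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Define
$$u(x)=\chi\big(|x|/\sqrt d\big)\frac{x}{|x|},\qquad Y_a(v)=\frac{\langle\theta_a,v^{\otimes p}\rangle}{\sqrt d},\qquad Y=(Y_1,\dots,Y_m).$$
Then $|u|\le1$, $\|Du\|\le C/\sqrt d$ and $\|D^2u\|\le C/d$. The local functions are
$$\phi_i(x)=\tfrac34|x|^2-\begin{cases}\frac{N}{8|R|}\,x^TJx,&i\in R,\\[2pt] \beta d\,Y_a(u(x)),&i\in S_a,\\[2pt] 0,&\text{otherwise.}\end{cases}$$
Their average is
$$F(x)=\tfrac34|x|^2-\tfrac18x^TJx-d\sum_a\lambda_aY_a(u(x)).\tag{5}$$

Let $\|\theta\|$ be the supremum of $\sum_a\alpha_a\langle\theta_a,v_1\otimes\dots\otimes v_p\rangle$ over unit vectors $\alpha,v_1,\dots,v_p$. Define $\|\theta_a\|$ likewise for one tensor. For $q_l\in[-1,1]$ we have $1-\prod_lq_l\le\sum_l(1-q_l)$. The Sudakov–Fernique inequality therefore gives $\mathbb E\|\theta\|\le\sqrt m+p\sqrt d\le2p\sqrt d$. By Gaussian concentration, the event $\mathcal A=\{\|\theta\|\le3p\sqrt d\}$ satisfies
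$$\mathbb E\big[(1+\|\theta\|^2/d)\,1_{\mathcal A^c}\big]\le Cp^2e^{-p^2d/4}\le C/d.\tag{6}$$
On $\mathcal A$, the map $Y$ is $3p^2$-Lipschitz from the unit ball to $\mathbb R^m$.

If $\|\theta_a\|\le3p\sqrt d$, the chain rule bounds the Hessian of $\beta dY_a(u(x))$ by $C\beta p^3=C\eta\le1/4$. Otherwise we give the agents of $S_a$ the function $\frac34|x|^2$ instead. The protocol thus always receives an admissible instance with $\kappa=2$ and all minimizers at $0$. The input of $S_a$ depends only on $\theta_a$. On $\mathcal A$, the target is the Gibbs law of (5).

### Step 2: Properties of exact samples

Given $(J,\theta)$, let $X,X'$ be independent samples from the density $\rho\propto e^{-F}$, with $F$ as in (5). This density is defined off $\mathcal A$ too. Put $y=u(X)$ and $y'=u(X')$. We show that
$$\mathbb P(|y|\ne1)\le C/d,\qquad\mathbb E\langle y,y'\rangle^2\le C/d,\tag{7}$$
$$\mathbb E\big|y^TJy-\tfrac16\big|\le\tfrac1{100},\tag{8}$$
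$$\mathbb E\big(Y_a(y)-\lambda_a\big)^2\le C/d.\tag{9}$$

*Proof of (7).* On $\mathcal A$, the function $F$ is even and its Hessian lies between $I$ and $2I$. So $X$ is centered, with covariance between $I/2$ and $I$, by the Cramér–Rao and Brascamp–Lieb inequalities. The Poincaré inequality gives $\mathrm{Var}|X|^2\le4d$, whence $\mathbb P(|X|<\sqrt d/2)\le64/d$. Also $|\langle y,y'\rangle|\le16|\langle X,X'\rangle|/d$ and $\mathbb E\langle X,X'\rangle^2\le d$. The complement of $\mathcal A$ is handled by (6).

*Proof of (8).* Let $X_0\sim\mathcal N(0,(\frac32I-\frac14J)^{-1})$. Its variances on the $\pm1$ eigenspaces of $J$ are $4/5$ and $4/7$. By the law of large numbers, as $d\to\infty$,
$$u(X_0)^TJu(X_0)\to\frac{4/5-4/7}{4/5+4/7}=\frac16\quad\text{in }L^1.$$
On $\mathcal A$, the last term of (5) has gradient of norm at most $C\eta|x|$. By (2), there is a coupling with $\mathbb E|u(X)-u(X_0)|\le C\eta$. Taking $\eta$ small and $d$ large proves (8).

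*Proof of (9).* Fix $x$, and let $\partial$ denote differentiation in $\theta_a$ along $u(x)^{\otimes p}$. With $q(x)=\int\langle u(x),u(x')\rangle^p\rho(x')\,dx'$, we have
$$\partial Y_a(u(x))=\frac{|u(x)|^{2p}}{\sqrt d},\qquad\partial\log\rho(x)=\lambda_a\sqrt d\,\big(|u(x)|^{2p}-q(x)\big).$$
Put $D=Y_a(y)-\lambda_a$. Gaussian integration by parts in $\mathbb E[Y_a(y)D]$ gives
$$\mathbb ED^2=\frac{\mathbb E|y|^{2p}}d+\lambda_a\,\mathbb E\big[D\,(|y|^{2p}-1-q(X))\big].$$
By (7) and Jensen's inequality, $|y|^{2p}-1-q(X)$ has $L^2$ norm at most $C/\sqrt d$. Hence $\|D\|_2^2\le1/d+C\|D\|_2/\sqrt d$, which proves (9).

### Step 3: Rounding the outputs to an orthonormal frame

Let $\mathcal I$ be a set of $n$ agents. Suppose that, on every instance, the joint law of their outputs is within $\varepsilon\sqrt{nd}$ of $(\mu^*)^{\otimes n}$, where $\sqrt{N/d}\le\varepsilon\le c$.

Let $\mathbf u$ be the matrix with columns $u(x_i)$, $i\in\mathcal I$. Let $Z=(z_i)_{i\in\mathcal I}$ be a nearest matrix to $\mathbf u$, in Frobenius norm, with orthonormal columns. We choose $Z$ as a measurable function of these outputs.

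Given $(J,\theta)$, couple the outputs with independent samples $X_i$ from $\rho$, optimally on $\mathcal A$. Let $\mathbf y$ have columns $u(X_i)$. By (6), $\mathbb E\|\mathbf u-\mathbf y\|_F^2\le Cn\varepsilon^2$.

If $\mathbf y$ has singular values $\sigma_l$, its squared distance to the orthonormal frames is $\sum_l(\sigma_l-1)^2\le\|\mathbf y^T\mathbf y-I\|_F^2$. By (7), this has expectation at most $Cn^2/d\le Cn\varepsilon^2$. The triangle inequality gives $\mathbb E\|Z-\mathbf y\|_F^2\le Cn\varepsilon^2$. Combining this with (6), (8), (9) and the Lipschitz bound on $Y$ yields
$$\frac1n\sum_i\mathbb E\big|z_i^TJz_i-\tfrac16\big|\le\tfrac1{50},\tag{10}$$
$$\sum_a\frac1n\sum_i\mathbb E\big(Y_a(z_i)-\lambda_a\big)^2\le Cp^4\varepsilon^2.\tag{11}$$

### Step 4: Short descriptions cannot align with $J$

Let $P$ be a fixed orthogonal projector of rank at most $n$. The function $O\mapsto\mathrm{tr}(JP)$ has mean zero and is $2\sqrt n$-Lipschitz. On $SO(d)$, a 1-Lipschitz function is sub-Gaussian with variance proxy $C/d$ (Meckes, 2019, Chapter 5). The maximal inequality therefore gives an absolute $c_1>0$ such that
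$$\mathbb E\max_{P\in\mathcal P}\mathrm{tr}(JP)\le n/100\tag{12}$$
for every family $\mathcal P$ of at most $e^{c_1nd}$ such projectors. The family may depend on $\omega$, which is independent of $J$.

This proves (a). Take $\mathcal I=S$ and $\varepsilon=c_0$, and suppose at most $c_0nd$ bits cross $\partial S$. The inputs in $S$ are fixed. Given $\omega$, the projector $ZZ^T$ thus takes at most $2^{c_0nd}$ values. By (10), $\mathbb E\,\mathrm{tr}(JZZ^T)\ge n(1/6-1/50)$. This contradicts (12) when $c_0\le c_1$.

### Step 5: Selecting a cut

For (b), take $\mathcal I=R$, so that $n\ge N/2$, and take
$$\varepsilon=\sqrt2\,c_0\Big(\sum_as_a^2\Big)^{1/2}\Big/\log^5(1/s).$$
The assumption $d\ge CN^4$ ensures $\varepsilon^2\ge N/d$. For small $c_0$, the right side of (11) is at most $\sum_a\lambda_a^2/16$. By Cauchy–Schwarz, some $a$ then satisfies
$$\frac1n\sum_i\mathbb E\,|Y_a(z_i)-\lambda_a|\le\lambda_a/4.\tag{13}$$
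Fix this $a$. Suppose, for a contradiction, that at most $\ell=c_0Nd\le2c_0nd$ bits cross $\partial S_a$ in every execution.

Let $\Pi$ be the transcript across this cut. Given $\omega$, it takes at most $2^\ell$ values. The inputs producing each value form a product set in $\theta_a$ and $(J,(\theta_{a'})_{a'\ne a})$. The frame $Z$ is determined by $\omega$, $\Pi$ and the second factor. Consequently,
$$\theta_a\text{ and }Z\text{ are conditionally independent given }(\omega,\Pi).\tag{14}$$

Let $Z'$ be a conditionally independent copy of $Z$ given $(\omega,\Pi)$. For unit vectors, put $\mathrm{dist}(v,v')=\min\{|v-v'|,|v+v'|\}$. Call $v$ *heavy* if
$$\mathbb P\big(\mathrm{dist}(v,z_j')\le r\text{ for some }j\ \big|\ \omega,\Pi\big)>1/d.$$
Let $H=\{i:z_i\text{ is heavy}\}$. This set is a function of $(\omega,\Pi,Z)$.

### Step 6: At most half the outputs are heavy on average

For each $(\omega,\Pi)$, choose a maximal list of heavy vectors with pairwise distances above $2r$. Each $z_j'$ is within $r$ of at most one member, so the list has at most $nd$ members. Every heavy vector is within $2r$ of a member.

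Assign such a member to each $z_i$ with $i\in H$. Let $P$ project onto the span of the assigned members, and let $Q=\sum_{i\in H}z_iz_i^T$. Since $\mathrm{rank}\,P\le|H|$,
$$\|P-Q\|_F^2\le2\sum_{i\in H}|(I-P)z_i|^2\le8r^2n.$$
The matrix $P-Q$ has rank at most $2n$, so its nuclear norm is at most $4rn$.

Given $\omega$, the projector $P$ belongs to a family of size at most $2^\ell(1+nd)^n\le e^{c_1nd}$, for small $c_0$ and large $d$. By (10) and (12),
$$\frac{\mathbb E|H|}6-\frac n{50}\le\mathbb E\,\mathrm{tr}(JQ)\le\frac n{100}+4rn.$$
Thus $\mathbb E|H|\le0.42\,n$. Together with (13), this gives
$$\mathbb E\sum_{i\notin H}Y_a(z_i)\ge n\lambda_a/4.\tag{15}$$

### Step 7: The other outputs cannot align with $\theta_a$

Let $\Psi=\mathbb E\big[\sum_{i\notin H}z_i^{\otimes p}\,\big|\,\omega,\Pi\big]$. Since $p$ is even and $Z'$ is orthonormal, Bessel's inequality gives
$$|\Psi|^2\le\mathbb E\Big[\sum_{i\notin H}\sum_j\langle z_i,z_j'\rangle^p\,\Big|\,\omega,\Pi\Big]\le\mathbb E\Big[\sum_{i\notin H}\max_j|\langle z_i,z_j'\rangle|^{p-2}\,\Big|\,\omega,\Pi\Big].$$
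For $i\notin H$, all these inner products have modulus below $1-r^2/2$, except with probability at most $1/d$ over $Z'$. By (4),
$$|\Psi|^2\le n\big(1/d+(\beta s)^2\big)\le2n\lambda_a^2.$$
Given $\omega$, the tensor $\Psi$ takes at most $2^\ell$ values. By (14) and the Gaussian maximal inequality,
$$\mathbb E\sum_{i\notin H}Y_a(z_i)=\frac{\mathbb E\langle\theta_a,\Psi\rangle}{\sqrt d}\le2\lambda_a\sqrt{\frac{n\ell}d}\le2\sqrt{2c_0}\;n\lambda_a.$$
For $c_0<1/128$, this contradicts (15). ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6

### Step 1: The lower bound

With load $c_0kd$, at most $c_0|S|d$ bits cross the boundary of a starved set $S$. At most $c_0Nd$ bits cross that of a thin set. Lemma 4(a) therefore accounts for the second term of (1).

For the first term, take an optimal family of thin sets and place each set in its own subfamily. Merge two subfamilies whenever both have total size at most $N/4$. This leaves at most four subfamilies, each of total size at most $N/2$. One of them carries at least a quarter of $\sum_a(|S_a|/N)^2$. Apply Lemma 4(b) to it, using $s\ge1/N$.

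### Step 2: The upper bound

Lemmas 2 and 3 give the load. Given the committees, the outputs are independent. By convexity and tensorization of $W^2$, the squared error is at most
$$\frac1{Nd}\sum_i\mathbb E\,W^2\big(\mathrm{law}(x_i\mid\text{committees}),\mu^*\big).$$
Agents with $n_i=0$ contribute at most $16\Gamma^2$. For every other agent, the distance is at most $\delta\sqrt d+W(\mu_i,\mu^*)$. Minkowski's inequality and part 3 of Lemma 3 finish the proof. ∎

### Step 3: The corollary

The load is $2Kbd=c_0kd$, with $k=2Kb/c_0$. In the stated range, $2\le k\Delta\le N$. Let $n=\lfloor N/(k\Delta)\rfloor$, and take $\lfloor N/(2n)\rfloor$ disjoint sets of size $n$. They are thin, with $s\ge1/(2k\Delta)$ and $\sum_as_a^2\ge1/(8k\Delta)$. Lemma 4(b) gives the bound. For the ring, apply Lemma 4(a) to an arc of $\lfloor N/2\rfloor$ agents, whose boundary carries $4Kbd$ bits. ∎
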